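\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\n}{\mathord{\sim}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tr}{\mathbf{t}}
\newcommand{\Fa}{\mathbf{f}}
\newcommand{\Un}{\mathbf{u}}
\newcommand{\br}{\mathbf{b}}
\newcommand{\SV}{\operatorname{SV}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\eroot}{\mathsf{root}}
\newcommand{\eself}{\mathsf{self}}
\newcommand{\down}{\mathord{\downarrow}}

\title{Graph-Like Consistent Structural Semantics are Finite-State}
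\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In justification theory, a semantics is given by a branch evaluation. The evaluation should be \emph{consistent}: the best justifications of a fact and of its negation should have complementary values. For graph-like justifications, it has been open which evaluations have this property. We answer this question for negation-respecting \emph{structural} evaluations, which see the sorts (finitely many), the truth values and the repetitions of the facts on a branch. Such an evaluation is consistent on all complementary frames, of any size, exactly when trees can always be replaced by graphs. This in turn holds exactly when the value of each branch lies between the values of two of its shortcuts, and these are computed by a finite ordered parity automaton. Consistent evaluations that also recognize complementary facts have the same normal form, apart from two direct forms of self-negation. As an application, logic programs without direct positive self-reference have exactly five consistent semantics that ignore names and finite prefixes of branches.
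\end{abstract}

\section{Introduction}

Justification theory \cite{DBS15} describes semantics of non-monotonic logics in terms of explanations. A \emph{justification} of a fact selects a rule for it, then rules for the facts in the body of that rule, and so on. A \emph{branch evaluation} assigns a value to each path through a justification, and a justification is as good as its worst path. The supported, Kripke--Kleene, stable and well-founded semantics of logic programs all arise in this way, and a new semantics can be proposed by writing down a new branch evaluation.

Justifications were first defined as trees \cite{Den93} and later as graphs in which every fact occurs at most once \cite{DBS15}. The graphs are the objects that a solver can store or show to a user: for a finite program they are finite, whereas the trees are usually infinite.

A branch evaluation gives a sensible semantics only if the failure to explain a fact is matched by an explanation of its negation. Deciding when this happens is the \emph{consistency problem}. The following is known about it.
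\begin{itemize}
\item Denecker \cite{Den93} proved tree-like consistency of three particular evaluations. Marynissen et al.\ \cite{MPBD18} proved graph-like consistency of four, and found an evaluation that is not graph-like consistent.
\item Marynissen et al.\ \cite{MBD20} asked which evaluations are consistent, and for which ones trees and graphs give the same values. Using results of Gimbert and Zielonka \cite{GZ05}, they obtained sufficient conditions for finite frames.
\item Marynissen and Bogaerts \cite{MB22} state that all negation-respecting evaluations are tree-like consistent on complementary frames. They infer that the two questions of \cite{MBD20} are equivalent, and leave the graph-like problem open. Both the statement and the inference fail in this generality (Example~\ref{ex:bernstein}), so we use neither.
\end{itemize}

We answer both questions of \cite{MBD20} for \emph{structural} evaluations. These may depend in any way on the sorts and truth values of the facts on a branch and on which positions carry the same fact. There are finitely many sorts, for instance ``positive'' and ``negative''. The four standard evaluations are structural, and so is the inconsistent example in \cite{MBD20}. No definability assumption is made, and consistency refers to all complementary frames, finite or infinite. Our main theorem says that \emph{a negation-respecting structural evaluation is graph-like consistent if and only if it is graph-reducible, if and only if it is governed by a finite ordered parity automaton}, in the sense of Theorem~\ref{thm:main}. The automaton makes only two equality tests: it compares a fact with its predecessor and with the root.

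Three further results complete the picture.
\begin{itemize}
\item Uncountable frames are needed: there is a structural evaluation that is consistent on all countable frames but not on all frames (Proposition~\ref{prop:countable}).
\item An evaluation might also test whether a branch contains both a fact and its negation, as it would in order to detect odd loops. If it is consistent, it is still computed by an ordered parity automaton, provided that the queried fact does not reach its own negation and no fact that it reaches depends immediately on its own negation (Theorem~\ref{thm:odd}).
\item Suppose that the only sorts are the two signs, and that no rule has its head in its body. Then exactly five consistent semantics ignore names and finite prefixes of branches (Theorem~\ref{thm:five}): the Kripke--Kleene semantics, the well-founded semantics and its dual, and two that we have not seen before.
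\end{itemize}

The closest earlier results concern games in which both players have positional strategies. Colcombet and Niwi\'nski \cite{CN06} showed that, on infinite edge-colored graphs, the prefix-independent objectives of this kind are the parity objectives. Bouyer et al.\ \cite{BRV23} and Casares and Ohlmann \cite[Section~7]{CO24} removed prefix-independence. Berthon and Le Roux \cite{BL26} treated prefix-independent objectives on vertex-colored graphs. Our automata, and the arguments of Section~\ref{sec:automaton} and Proposition~\ref{prop:positional}, are adapted from these works. In all of them the winner depends on a sequence of colors only. A branch evaluation sees the facts themselves, so it can tell a loop from its unfolding. Moreover, the rules for a fact and for its negation cannot be chosen independently. Sections~\ref{sec:language} and~\ref{sec:odd} overcome these two obstacles.

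Section~\ref{sec:prelim} fixes terminology and Section~\ref{sec:problem} states the main theorem. In Sections~\ref{sec:language} and~\ref{sec:automaton} we extract first a language and then an automaton from a branch evaluation. Section~\ref{sec:result} proves the main theorem. Sections~\ref{sec:odd} and~\ref{sec:five} treat odd loops and the five semantics, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We follow the formalization of \cite{MBD20,MB22} and work in ZFC. A \emph{fact space} is a set $\F$ that contains the \emph{logical} facts $\Fa<\Un<\Tr$. It carries an involution $\n$ that swaps $\Tr$ and $\Fa$ and has $\Un$ as its only fixed point. We apply $\n$ elementwise to sets and sequences. An \emph{atom} is a pair $\{x,\n x\}$ of non-logical facts.

\begin{definition}
A \emph{justification frame} consists of a fact space $\F$, a set $\F_d=\n\F_d$ of non-logical \emph{defined} facts, and for each $x\in\F_d$ a nonempty set of rules $x\gets A$ with $\emptyset\ne A\subseteq\F$. Such an $A$ is a \emph{case} of $x$. The facts in $\F_o=\F\setminus\F_d$ are \emph{open}. The frame is \emph{complementary} if, for all $x\in\F_d$ and $X\subseteq\F$, exactly one of the following holds:
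\begin{itemize}
\item $x$ has a case included in $X$;
\item $\n x$ has a case disjoint from $\n X$.
\end{itemize}
\end{definition}

This rephrases \cite[Definition~2.2]{MB22}. Given the cases of $x$, one can always meet the condition by \emph{complementation}: for each way of selecting an element from every case of $x$, the negations of the selected elements form a case of $\n x$.

\begin{definition}
A \emph{justification} of $x\in\F_d$ is a directed graph labeled with facts, with a root labeled $x$ from which all nodes are reachable. Nodes with an open label are leaves. The labels of the children of a node with defined label $y$ form a case of $y$. The justification is \emph{tree-like} if it is a tree, and \emph{graph-like} if its labeling is injective.
\end{definition}

A \emph{branch} $x_0\to x_1\to\cdots$ is an infinite sequence of defined facts, or a nonempty finite sequence of defined facts followed by an open fact. Its \emph{steps} are the pairs $x_i\to x_{i+1}$. It is \emph{simple} if no fact is left by two different steps. The branches of a justification are the label sequences of its maximal paths from the root.

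\begin{definition}
A \emph{branch evaluation} $\B$ maps each branch of each frame to a fact. It \emph{respects negation} if $\B(\n\br)=\n\B(\br)$ for all $\br$. An \emph{interpretation} is a map $I\colon\F\to\{\Fa,\Un,\Tr\}$ that commutes with $\n$ and fixes the logical facts. The \emph{value} of $\br$ under $I$ is $I(\B(\br))$, and $\br$ is \emph{true} if its value is $\Tr$. The value of a justification is the least value of its branches. The \emph{supported values} $\SV_g(x,I)$ and $\SV_t(x,I)$ are the greatest values of a graph-like and of a tree-like justification of $x$, respectively.
\end{definition}

From now on, all frames are complementary and all evaluations respect negation.

As in \cite{MBD20}, a frame, an interpretation and a root $x\in\F_d$ define a \emph{game}. At a defined fact $y$, Prover picks a case and Refuter picks the next fact from it. We use a symmetric description of their powers. An \emph{offer} of Prover at $y$ is a set that includes a case of $y$. An offer of Refuter at $y$ is a set that meets every case of $y$. Offers of opposite players at $y$ intersect. Complementarity says that
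\begin{equation}\label{eq:dual}
\text{$X$ is an offer of a player at $y$ if and only if $\n X$ is an offer of the other player at $\n y$.}
\end{equation}

A \emph{strategy} assigns to each finite sequence $x\to\cdots\to y$ of defined facts an offer at $y$. It is \emph{positional} if the offer depends only on $y$. Its branches are the branches from $x$ that always continue inside the offer. Strategies of opposite players have a common branch. If both are positional, they have a common simple branch: fix one element in the intersection of the two offers at each fact.

Prover wins the true branches and Refuter wins the others. A strategy is \emph{winning} if its owner wins all of its branches. It stays winning if its offers are replaced by smaller ones.

\section{The Consistency Problem}\label{sec:problem}

\begin{definition}
A branch evaluation is \emph{(graph-like) consistent} if $\SV_g(\n x,I)=\n\SV_g(x,I)$ for all complementary frames, all $I$ and all $x\in\F_d$. It is \emph{(graph-)reducible} if $\SV_g(x,I)=\SV_t(x,I)$ for all such data.
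\end{definition}

\begin{center}
\fbox{\parbox{0.85\textwidth}{\textbf{Graph-like consistency problem.} Which branch evaluations are consistent, which are reducible, and which semantics do they define?}}
\end{center}

\begin{lemma}\label{lem:game}
An evaluation is consistent if and only if, in every game, one of the players has a positional winning strategy. It is reducible if and only if every player who has a winning strategy has a positional one. In particular, consistent evaluations are reducible.
\end{lemma}
\begin{proof}
Prover has a winning strategy from $x$ exactly when $\SV_t(x,I)=\Tr$. By \eqref{eq:dual}, Refuter has one exactly when $\SV_t(\n x,I)\ge\Un$. The same holds for positional strategies and $\SV_g$. The players cannot both have a winning strategy. Finally, consistency amounts to the equivalence of $\SV_g(x,I)=\Tr$ and $\SV_g(\n x,I)=\Fa$ for all $x$.
\end{proof}

The last implication of the lemma cannot simply be reversed, because of the undetermined games of Gale and Stewart \cite{GS53}.

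\begin{example}\label{ex:bernstein}
Take a defined fact $s$ for each finite binary string. Give it the rules $s\gets\{s0\}$ and $s\gets\{s1\}$ if $|s|$ is even, and $s\gets\{s0,s1\}$ if $|s|$ is odd, and apply complementation. Let $X\subseteq\{0,1\}^\omega$ be a Bernstein set, so that $X$ and its complement both meet every nonempty perfect set \cite{Kec95}. Evaluate the sequence of prefixes of an element of $X$ to $\Tr$, its negation to $\Fa$, and all other branches to $\Un$.

From the empty string $\varepsilon$, each strategy of either player allows a nonempty perfect set of outcomes. Hence $\SV_t(\varepsilon,I)=\Un$ and $\SV_t(\n\varepsilon,I)=\Fa$. Trees and graphs give the same values in this frame, yet both are inconsistent. This contradicts \cite[Theorem~3.2]{MB22}. The gap lies in the proof of \cite[Theorem~4.5]{MB22}: an infinite path through the tree of prefixes of a set of branches need not belong to that set.
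\end{example}

The evaluation in this example uses the names of the facts, which the semantics of a logic should not do. Fix a finite set of \emph{sorts} with an involution $\n$. From now on every non-logical fact has a sort, compatible with $\n$, and evaluations are defined on all frames over such fact spaces. For logic programs the sorts are $+$ and $-$.

Under an interpretation, the \emph{color} $\col(x)$ records the sort of $x$, its truth value, and whether it is defined. Each logical fact has a color of its own. A \emph{clash} on a branch is a pair of positions $i<j$ with $x_j=\n x_i$.

\begin{definition}
An evaluation is \emph{generic} if, across all frames and interpretations, the value of a branch is determined by its sequence of colors, the set of pairs $(i,j)$ with $x_i=x_j$, and its set of clashes. It is \emph{structural} if the first two of these suffice.
\end{definition}

Thus genericity is invariance under renaming of atoms. We now describe the information that a consistent structural evaluation can actually use. Let $C$ be the finite set of colors of defined facts. The set $E$ of \emph{end letters} consists of the colors of open facts and two symbols $\eroot$ and $\eself$. A \emph{word} is an element of $C^\omega\cup C^+E$, and a \emph{continuation} is an element of $C^\omega\cup C^*E$.

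\begin{definition}
Let $\br=x_0\to x_1\to\cdots$ be a branch, and let $k\ge1$ be least such that $x_k$ is open or belongs to $\{x_0,x_{k-1}\}$. The \emph{trace} of $\br$ is $\col(x_0)\cdots\col(x_{k-1})\,e$, where $e=\col(x_k)$ if $x_k$ is open, $e=\eroot$ if $x_k=x_0$, and $e=\eself$ otherwise. If there is no such $k$, the trace is $\col(x_0)\col(x_1)\cdots$.

A \emph{shortcut} of $\br$ is a simple branch from $x_0$ all of whose steps are steps of $\br$.
\end{definition}

A \emph{parity automaton} has finitely many states, an initial state $q_0$, and for each state $q$ and $c\in C$ one transition to a state $q\cdot c$. Each transition carries a natural number, its priority, and each state accepts a set of end letters. An infinite continuation is accepted from $q$ if the largest priority occurring infinitely often on its run is even. A continuation $ue$ is accepted from $q$ if $q\cdot u$ accepts $e$. Let $L(q)$ be the set of continuations accepted from $q$. We write $q\le q'$ for $L(q)\subseteq L(q')$ and $q<q'$ for strict inclusion. Note that $q\le q'$ implies $q\cdot c\le q'\cdot c$.

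\begin{definition}
For $r,c\in C$, let $Q_{r,c}=\{q_0\cdot u\mid u\in rC^*c\}$. The automaton is \emph{ordered} if the following hold for all $r$ and $c$.
\begin{itemize}
\item[(A1)] Distinct states $q,q'\in Q_{r,c}$ satisfy $q<q'$ or $q'<q$.
\item[(A2)] Let $q\in Q_{r,c}$ and $v\in C^*c$. If $q\cdot v>q$, then $v^\omega\in L(q)$. If $q\cdot v<q$, then $v^\omega\notin L(q)$.
\end{itemize}
\end{definition}

These are rooted, vertex-colored versions of the conditions in \cite[Section~7]{CO24}. The first says that any two ways of reaching a fact can be compared. The second says that improving forever is good and deteriorating forever is bad.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\B$ be a structural branch evaluation over finitely many sorts that respects negation. The following are equivalent.
\begin{enumerate}
\item $\B$ is graph-like consistent on all complementary frames.
\item $\B$ is graph-reducible on all complementary frames.
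\item \begin{enumerate}
\item Under every interpretation, the value of every branch lies between the values of two of its shortcuts; and
\item there is an ordered parity automaton that, under every interpretation, accepts the trace of a simple branch exactly when that branch is true.
\end{enumerate}
\end{enumerate}
In that case, $\SV_g(x,I)=\Tr$ if and only if $x$ has a graph-like justification all of whose traces are accepted.
\end{theorem}

The last sentence determines all supported values, since $\SV_g(x,I)=\Fa$ exactly when $\SV_g(\n x,I)=\Tr$.

\begin{example}
The stable evaluation maps a branch to its first fact whose sign differs from that of the root. If there is none, it maps finite branches to their last fact, positive infinite branches to $\Fa$, and negative ones to $\Tr$. After a positive root, three states $\bot<q<\top$ suffice. The automaton stays in $q$, with odd priority, while it reads positive facts, and there it accepts only the colors of true open facts. The first negative fact sends it to the accepting sink $\top$ if that fact is true, and to the rejecting sink $\bot$ otherwise.

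The inconsistent evaluation of \cite[Definition~3.1]{MBD20} violates 3(a). It gives the positive branch $a\to b\to a\to c\to a\to b\to\cdots$ the value $\Un$, and both of its shortcuts the value $\Fa$.
\end{example}

\section{Constructing a Language}\label{sec:language}

Throughout this section, $\B$ is generic and reducible. We show that, on simple branches without clashes, $\B$ sees nothing but the trace.

\begin{lemma}\label{lem:shortcut}
The value of a clash-free branch lies between the values of two of its shortcuts.
\end{lemma}
\begin{proof}
Let $\br$ be clash-free and start in $x$. On the atoms of $\br$, take a rule $y\gets\{z\}$ for every step $y\to z$ of $\br$, and apply complementation. Then $\SV_t(x,I)$ is at least the value of $\br$. Every graph-like justification of $x$ has a single branch, which is a shortcut of $\br$. By reducibility, some shortcut has at least the value of $\br$. For the other bound, apply this to $\n\br$.
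\end{proof}

Every word $w$ has a \emph{canonical branch}, unique up to renaming. It passes through facts of pairwise distinct atoms with the colors listed in $w$. If $w$ ends in $\eroot$, it then returns to its first fact and repeats itself. If $w$ ends in $\eself$, it then repeats its last fact forever. Put
\[
K=\{w\mid\text{the canonical branch of $w$ is true}\},
\]
and let $\overline K$ be the set of all other words. A canonical branch is the canonical branch of its own trace, so it is true exactly when its trace is in $K$.

The only clash-free simple branches that are not canonical are the \emph{proper lassos}
\[
x_0\cdots x_{k-1}\,(x_k\cdots x_{m})^\omega,\qquad 1\le k<m,\quad x_0,\dots,x_m\text{ distinct}.
\]
To deal with them, and to analyze $K$, we use auxiliary games.

\begin{definition}
An \emph{arena} is a countable set $V$ of vertices, colored by $C$, with a root $v_0$. Each vertex has a nonempty countable set of \emph{options}, which are nonempty subsets of $(V\setminus\{v_0\})\cup E$. Starting at $v_0$, Chooser repeatedly picks an option and her opponent picks an element of it. The play stops at an end letter. Every play thus spells a word.

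A set $M$ of words is \emph{positional} if, in every arena in which Chooser can force the word into $M$, she can do so with a strategy that depends only on the current vertex.
\end{definition}

\begin{proposition}\label{prop:language}
The sets $K$ and $\overline K$ are positional. A clash-free simple branch is true if and only if its trace is in $K$.
\end{proposition}

The idea is to make uncountably many copies of each vertex and to let a player forbid finitely many copies at each move. With memory, the player can prevent repetitions. With a positional strategy this is impossible.

\begin{proof}
Let $M=K$ and let $P$ be Prover, or let $M=\overline K$ and let $P$ be Refuter. In both cases, $P$ wins the canonical branch of $w$ exactly when $w\in M$. Suppose that a strategy $\tau$ forces $M$ in some arena.

\emph{The frame.} Take defined facts $v_0$ and $(v,\alpha)$, for $v\ne v_0$ and $\alpha<\omega_1$, all of distinct atoms. Choose sorts and an interpretation that give each of them the color of its vertex. Add an open fact of each open color. Let $y$ be one of the listed defined facts, $A$ an option of its vertex, and $D\subseteq\omega_1$ a finite set. Let $X(y,A,D)$ consist of
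\begin{itemize}
\item all facts $(v,\alpha)\ne y$ with $v\in A\cap V$ and $\alpha\notin D$;
\item the fact $v_0$ if $\eroot\in A$, and the fact $y$ if $\eself\in A$;
\item the open fact of color $e$, for each open color $e\in A$.
\end{itemize}
If $P$ is Prover, take these sets as the cases of $y$. If $P$ is Refuter, take their negations as the cases of $\n y$. Then apply complementation. Either way, the offers of $P$ at $y$ are the supersets of the sets $X(y,A,D)$.

\emph{A winning strategy.} Let $P$ choose $A$ according to $\tau$, and let $D$ be the set of all ordinals seen so far. After a step to $v_0$, the simulation of $\tau$ restarts. Any other step $y\to y$ is ignored by the simulation.

Let $\br$ be a branch of this strategy. It is clash-free, and each fact other than $v_0$ occurs on it in at most one block of consecutive positions. A shortcut of $\br$ therefore follows a single excursion of $\br$ from $v_0$. It either follows the whole excursion without the steps $y\to y$ for $y\neq v_0$, or stops to repeat one such step forever. In each case it is the canonical branch of the word of a play of $\tau$. So $P$ wins all shortcuts of $\br$, and by Lemma~\ref{lem:shortcut} wins $\br$.

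\emph{Back to the arena.} By reducibility, $P$ has a positional winning strategy $\rho$. We may assume that $\rho(y)=X(y,A_y,D_y)$. A vertex $v\ne v_0$ has countably many options, so there are an option $\sigma(v)$ and an uncountable set $\Omega_v\subseteq\omega_1$ with $A_{(v,\alpha)}=\sigma(v)$ for all $\alpha\in\Omega_v$. Put $\sigma(v_0)=A_{v_0}$.

Every play of $\sigma$ lifts to a branch of $\rho$. When the play moves to $v$ and the current fact is $y$, choose an unused ordinal in $\Omega_v\setminus D_y$. An end letter is realized by stepping to an open fact, to $v_0$ or to $y$. In the last two cases we repeat the earlier steps, which is allowed because $\rho$ is positional. The lift is the canonical branch of the word of the play, and $P$ wins it. So $\sigma$ forces $M$, and $M$ is positional.

\emph{Lassos.} View a clash-free proper lasso $v_0\cdots v_{k-1}(v_k\cdots v_m)^\omega$ as an arena with a single play. Apply the construction to whichever $M\in\{K,\overline K\}$ contains its trace. It suffices to find a copy of the lasso among the branches of $\rho$.

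Lift $v_0,\dots,v_{k-1}$ to facts $y_0,\dots,y_{k-1}$. Choose a countably infinite set $Z\subseteq\omega_1\setminus D_{y_{k-1}}$. Lift $v_{k+1}$ to a fact $y_{k+1}$ whose ordinal is outside the countable set $\bigcup_{\alpha\in Z}D_{(v_k,\alpha)}$, and continue lifting up to $y_m$. Finally, choose $\alpha\in Z\setminus D_{y_m}$ and put $y_k=(v_k,\alpha)$. Then $y_0\cdots y_{k-1}(y_k\cdots y_m)^\omega$ is a branch of $\rho$, so $P$ wins it.
\end{proof}

The last step is a form of the classical free set argument for set mappings \cite{EHMR84}.

\section{Constructing an Automaton}\label{sec:automaton}

We now turn $K$ into an ordered parity automaton. The method comes from \cite{CN06,BRV23}, and we give a direct proof for our setting. In a finite directed multigraph, a \emph{loop} is a nonempty closed walk.

\begin{lemma}\label{lem:priorities}
Suppose that each infinite walk in a finite directed multigraph has a status, good or bad, such that:
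\begin{enumerate}
\item removing a finite prefix does not change the status;
\item if $v_0,v_1,\dots$ are loops at one vertex and all $v_i^\omega$ have the same status, then $v_0v_1\cdots$ has that status.
\end{enumerate}
Then the edges can be given priorities such that a walk is good exactly when the largest priority that it sees infinitely often is even.
\end{lemma}
\begin{proof}
Give a loop $v$ the status of $v^\omega$. This status is invariant under rotation. If two loops at the same vertex have the same status, so does their concatenation.

Let $T$ be a nonempty set of edges. Call a nonempty finite walk $d$ in $T$ \emph{decisive} if all loops in $T$ that begin with $d$ have the same status. We claim that some edge of $T$ is decisive.

First, some walk is decisive. This is trivial if $T$ carries no loop. Otherwise let $d_0$ be a loop at a vertex $q$, and suppose that no loop at $q$ is decisive. Then every loop $d$ at $q$ extends to a loop $dv$ of either status. We may take $v$ nonempty, by doubling $dv$. So there are loops $d_1,d_2,\dots$ at $q$ such that $d_id_{i+1}$ is good for even $i$ and bad for odd $i$. Then $d_0d_1d_2\cdots$ is good and $d_1d_2\cdots$ is bad, a contradiction.

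Now let $d$ be a shortest decisive walk. By symmetry, assume that all loops in $T$ beginning with $d$ are good. If $d=d_1d_2$ with both parts nonempty, there are bad loops $d_1v_1$ and $d_2v_2$ in $T$. The loops $v_1d_1$ and $d_2v_2$ are bad and start at the same vertex. So $v_1d_1d_2v_2$ is bad, and so is its rotation $dv_2v_1$. This contradiction proves the claim.

List all edges as $e_1,e_2,\dots$ in such a way that $e_i$ is decisive in $T_i=\{e_i,e_{i+1},\dots\}$. Give them strictly decreasing priorities, that of $e_i$ being even exactly when all loops in $T_i$ beginning with $e_i$ are good. Given an infinite walk, let $e_i$ be the first edge of the list that it uses infinitely often. A tail of the walk is a concatenation of loops in $T_i$ beginning with $e_i$, so the walk has their status.
\end{proof}

\begin{lemma}\label{lem:tests}
Let $M$ be positional and let $r,c\in C$.
\begin{enumerate}
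\item Let $U\subseteq rC^*c$ be nonempty and let $Z$ be a countable set of continuations. If for each $u\in U$ there is a $z\in Z$ with $uz\in M$, then a single $z$ works for all $u\in U$.
\item Let $u\in rC^*c$ and $v_0,v_1,\ldots\in C^*c$. If $uv_0v_1\cdots\in M$, then $uv_i^\omega\in M$ for some $i$.
\item Let $u\in rC^*c$ and $v\in C^*c$, and let $z$ be a continuation. If $uvz\in M$, then $uz\in M$ or $uv^\omega\in M$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use arenas in which only one vertex $h$, of color $c$, has several options. For~1, the opponent chooses among paths from the root to $h$ that spell the elements of $U$. Chooser then chooses among paths leaving $h$ that spell the elements of $Z$. For~2, a path spelling $u$ leads to $h$, where Chooser chooses among cycles spelling the $v_i$. For~3, she chooses at $h$ between a cycle spelling $v$ and a path spelling $z$. In each case, the hypothesis gives a strategy that forces $M$, and a positional one gives the conclusion.
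\end{proof}

\begin{proposition}\label{prop:automaton}
If a set $K$ of words and its complement $\overline K$ are positional, then $K$ is accepted by an ordered parity automaton.
\end{proposition}
\begin{proof}
Let $K_u$ be the set of continuations $z$ with $uz\in K$. Fix $r,c\in C$. By Lemma~\ref{lem:tests}(1) with two-element sets $U$, the sets $K_u$ with $u\in rC^*c$ form a chain. There is no infinite sequence $K_{u_0}\supsetneq K_{u_1}\supsetneq\cdots$ in this chain: choosing $z_i\in K_{u_i}\setminus K_{u_{i+1}}$ would contradict the same lemma. The same argument for $\overline K$ excludes infinite ascending sequences. So the chain is finite.

Take an initial state, one state for each first letter $r$, and the states $(r,c,K_u)$ for $u\in rC^*c$. Reading $u\in rC^*c$ leads to $(r,c,K_u)$. The transitions are well defined, since $K_u$ determines $K_{uc'}$ for every $c'\in C$. The state reached by $u$ accepts the end letters in $K_u$.

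Call an infinite walk from $(r,c,K_u)$ good if its label is in $K_u$. The first hypothesis of Lemma~\ref{lem:priorities} holds by construction. The second follows from Lemma~\ref{lem:tests}(2), applied to $K$ and $\overline K$. Use the resulting priorities, and arbitrary ones on the transitions that read the first two letters. Then $L(q_0\cdot u)=K_u$ for all $u$, which also gives (A1).

For (A2), let $u\in rC^*c$, let $v\in C^*c$, and suppose that $z\in K_{uv}\setminus K_u$. Lemma~\ref{lem:tests}(3) gives $v^\omega\in K_u$. The other half follows in the same way from $\overline K$.
\end{proof}

\section{Consistent Structural Semantics are Finite-State}\label{sec:result}

It remains to show that ordered automata give consistency. We use positional determinacy of parity games \cite{EJ91,Zie98,GW06}: on a graph of any size with finitely many priorities, every position is won by one of the players, and each player has a single positional strategy that wins from all of that player's winning positions. Priorities on moves, and terminal positions with a prescribed winner, are easily encoded.

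Given an automaton $\A$, a strategy of Prover is \emph{$\A$-winning} if $\A$ accepts the traces of all its branches. A strategy of Refuter is $\A$-winning if $\A$ accepts none of them.

\begin{proposition}\label{prop:positional}
If $\A$ is ordered, then in every game one of the players has a positional $\A$-winning strategy.
\end{proposition}
\begin{proof}
Let $x$ be the root and $r=\col(x)$. Consider the parity game with initial position $(x,q_0\cdot r)$ and positions $(y,q)$, for defined $y\ne x$ and $q\in Q_{r,\col(y)}$. At $(y,q)$, Prover picks a case of $y$ and Refuter picks a fact $z$ in it. If $z$ is open or belongs to $\{x,y\}$, the play stops, and Prover wins if $q$ accepts the corresponding end letter. Otherwise the play moves to $(z,q\cdot\col(z))$, with the priority of this transition.

Let $P$ win the initial position. Positional determinacy gives an offer $\sigma(y,q)$ of $P$ at each winning position of $P$. For Refuter, this is the set of his answers to all cases. Every play that starts in such a position and follows these offers stays in such positions and is won by $P$. Complementing the automaton reverses its order and preserves (A1) and (A2). We may therefore assume that the aim of $P$ is acceptance.

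Let $\mu(y)$ be the least state $q$ for which $P$ wins $(y,q)$, whenever there is one. We show that offering $\sigma(y,\mu(y))$ at $y$ is $\A$-winning. Take a branch $y_0\to y_1\to\cdots$ of this strategy, up to the point where its trace ends. Put $c_i=\col(y_i)$, $s_i=q_0\cdot c_0\cdots c_i$ and $m_i=\mu(y_i)$. Then $m_0=s_0$, and by induction $m_{i+1}$ is defined and
\[
m_{i+1}\le m_i\cdot c_{i+1}\le s_{i+1}.
\]
Call $i+1$ a \emph{drop} if the first inequality is strict. By (A1), $m_{i+1}=m_i\cdot c_{i+1}$ otherwise.

Suppose that there are finitely many drops. Let $k$ be the last one, or $0$ if there is none. The positions $(y_i,m_i)$ with $i\ge k$ form a play that follows $\sigma$. So the rest of the trace lies in $L(m_k)\subseteq L(s_k)$, and the trace is accepted.

Otherwise, choose drops $i_0<i_1<\cdots$ at which $(c_i,m_i,s_i)$ has a constant value $(c,m,s)$. Let $v_j=c_{i_j+1}\cdots c_{i_{j+1}}$. Transitions are monotone and $i_{j+1}$ is a drop, so $m\cdot v_j>m$. By (A2), $v_j^\omega\in L(m)\subseteq L(s)$. Since $s\cdot v_j=s$, the largest priority on this loop at $s$ is even. A tail of the run on the trace is the concatenation of these loops, so the trace is accepted.
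\end{proof}

\begin{theorem}[Main theorem, restated]
For a structural evaluation that respects negation, consistency, reducibility and condition~3 of Theorem~\ref{thm:main} are equivalent. If they hold, then the winner of every game is the player with an $\A$-winning strategy, where $\A$ is the automaton of condition~3(b).
\end{theorem}
\begin{proof}
Consistency implies reducibility by Lemma~\ref{lem:game}.

Assume reducibility. Every branch has a clash-free copy with the same colors and equalities. As $\B$ is structural, copying preserves the values of the branch and of its shortcuts. So 3(a) follows from Lemma~\ref{lem:shortcut}, and 3(b) from Propositions~\ref{prop:language} and~\ref{prop:automaton}.

Assume condition~3. In any game, some player $P$ has a positional $\A$-winning strategy. By 3(b), $P$ wins all of its simple branches. The shortcuts of a branch of a positional strategy are again branches of that strategy. By 3(a), the strategy is therefore winning, and Lemma~\ref{lem:game} gives consistency.
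\end{proof}

\begin{corollary}
The consistent structural evaluations define only countably many semantics. Each of these evaluations is also tree-like consistent, and its supported values on finite frames are computable in polynomial time.
\end{corollary}
\begin{proof}
There are countably many automata, and $\SV_t=\SV_g$. For a fixed automaton, the parity game in Proposition~\ref{prop:positional} has linear size and a bounded number of priorities, so it can be solved in polynomial time \cite{Zie98}.
\end{proof}

The derivation of condition~3 uses only frames with at most $\aleph_1$ facts. This bound cannot be lowered. With sorts $+$ and $-$, let $\B_{\mathrm{rep}}$ map a branch with a positive first fact to $\Tr$ if no fact is repeated on it, and to $\Fa$ otherwise. For a negative first fact, exchange the two values. This evaluation is structural and respects negation.

\begin{proposition}\label{prop:countable}
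The evaluation $\B_{\mathrm{rep}}$ is consistent on all complementary frames with countably many facts, but not on all complementary frames.
\end{proposition}
\begin{proof}
It separates a proper lasso from the canonical branch with the same trace, so it is not consistent, by Proposition~\ref{prop:language}.

Now take a game with countably many facts. One player, Walker, wins exactly the branches without repetition. The other player, Looper, has an open objective. So one of them has a winning strategy \cite{GS53}. We make it positional.

\emph{Walker wins.} For disjoint $X\subseteq\F_d$ and $Y\supseteq\F_o$, let $W(X,Y)$ be the set of facts in $X$ from which Walker can keep the branch inside $X$, without repetition, until it enters $Y$, if it ever does. Call $(X,Y)$ \emph{sound} if $W(X,Y)=X$. The pair $(W(X,Y),Y)$ is always sound.

If $(X,Y)$ is sound and $y\in X$, put $X^+=W(X\setminus\{y\},Y)$ and $X^-=X\setminus(X^+\cup\{y\})$. Then Walker has an offer at $y$ inside $X^+\cup Y$. Moreover, both $(X^+,Y)$ and $(X^-,\{y\}\cup X^+\cup Y)$ are sound.

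Start with the single block $W(\F_d,\F_o)$, which contains the root, and place $\F_o$ above it. Enumerate this block in order type at most $\omega$. When it is the turn of $y$, let $X$ be its current block and $Y$ the set of all facts above $X$. Replace $X$ by $X^-<\{y\}<X^+$ and fix the offer at $y$ just found. Every block of untreated facts remains sound with respect to the facts above it. In the limit we have a linear order on $W(\F_d,\F_o)$, and a positional strategy that only moves strictly upwards or to open facts. It is winning.

\emph{Looper wins,} say by a strategy $\tau$. Let $T$ be the tree of finite repetition-free sequences from the root that follow $\tau$. They all end in defined facts, and $T$ has no infinite path. Well-order the facts. Say that one sequence is \emph{left} of another if neither is a prefix of the other and it has the smaller entry at the first difference. Put $t\prec t'$ if $t$ is left of $t'$ or properly extends it. This Kleene--Brouwer order is a well-order on $T$ \cite{Kec95}.

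Let $t(y)$ be the least member of $T$ ending in $y$, if there is one, and offer $\tau(t(y))$ at $y$. Every offered fact again ends a member of $T$, so all branches of this strategy are infinite. Suppose that one of them, $y_0\to y_1\to\cdots$, has no repetition. The sequences $t_i=t(y_i)$ are distinct, and we claim that $t_i$ is never left of $t_{i+1}$. If $y_{i+1}$ does not occur on $t_i$, this follows from $t_{i+1}\preceq t_iy_{i+1}$. Otherwise a prefix $a$ of $t_i$ ends in $y_{i+1}$. Then $t_{i+1}\preceq a$, and $t_{i+1}$ cannot properly extend $a$, since it has no repetition. So it equals $a$ or is left of $a$, and the claim follows.

Suppose that almost all $t_i$ extend a sequence $s$. At most one of them equals $s$. By the claim, the entry following $s$ is eventually non-increasing, and hence eventually constant. Iterating this gives an infinite path through $T$, a contradiction.
\end{proof}

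\section{Indirect Odd Loops are Invisible}\label{sec:odd}

We now consider generic evaluations, which also see clashes. The frame of Section~\ref{sec:language} cannot be built around a branch with a clash, because any power that one player has at $y$ belongs to the other player at $\n y$. We will use constructions that treat both players alike.

Say that $y$ \emph{depends on} $z$ if $z$ occurs in a case of $y$ or $\n z$ occurs in a case of $\n y$. Write $\dep(y)$ for the set of these facts. An offer at $y$ remains an offer when it is intersected with $\dep(y)$. A defined fact $x$ is \emph{tame} if $\n x$ cannot be reached from $x$ along dependencies, and no fact $y$ that can be reached from $x$ depends on $\n y$. If $x$ is tame, so is $\n x$.

\begin{theorem}\label{thm:odd}
Let $\B$ be a consistent generic evaluation that respects negation. There is an ordered parity automaton $\A$ with the following property. For every complementary frame, every interpretation $I$ and every tame fact $x$, we have $\SV_g(x,I)=\Tr$ if and only if $x$ has a graph-like justification all of whose traces are accepted by $\A$.
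\end{theorem}

\begin{example}
For $k\ge2$, take the complementation of
\[
q\gets p_1,\qquad p_1\gets\n p_2,\quad\dots,\quad p_{k-1}\gets\n p_k,\quad p_k\gets\n p_1,
\]
with $q$ and all $p_i$ positive and unknown. The fact $q$ is tame. So, under any consistent generic evaluation, its supported value is the same for odd and for even $k$.

Tameness cannot be dropped. Map a branch with positive first fact $x_0$ to $\Tr$ if it contains $\n x_0$ and to $\Fa$ otherwise, and treat negative first facts dually. This evaluation is generic. It is consistent, because its games are reachability games. It gives $p_1$ the supported value $\Tr$ for $k=3$ and $\Fa$ for $k=6$, although the traces are the same.
\end{example}

Fix $\B$ as in the theorem and a game with root $x$. Call the defined atoms other than $\{x,\n x\}$ \emph{inner}. A set of inner atoms is \emph{independent} if there are no dependencies between distinct members of it.

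To \emph{clone} a set $D$ of inner atoms, choose for each $a\in D$ an index set $N_a$ with a notion of \emph{large} subset. In a \emph{majority cloning}, $N_a$ has finite odd size and large means more than half. In the \emph{ultrafilter cloning}, $N_a=\mathbb N$ and the large sets form a fixed non-principal ultrafilter. In both cases, exactly one of a set and its complement is large.

Replace each $y\in a$ by clones $y^i$, $i\in N_a$, of the same color, with $\n(y^i)=(\n y)^i$. Every other fact is its own single clone, and this singleton is large. For a clone $v$ of a defined fact $y$ and a set $X$ of new facts, put
\[
X\down_v=\{z\ne y\mid X\text{ contains a large set of clones of }z\}\cup\{y\mid v\in X\}.
\]
The cases of $v$ are the sets $X$ such that $X\down_v$ is an offer of Prover at $y$, $X$ consists of clones of facts in $\dep(y)$, and $X$ contains no clone of $y$ other than $v$.

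The map $\down_v$ is monotone, commutes with set complement, and satisfies $(\n X)\down_{\n v}=\n(X\down_v)$. Hence the new frame is complementary, and $X$ is an offer of a player at $v$ exactly when $X\down_v$ is an offer of that player at $y$. Dependencies in the new frame project to dependencies in the old one.

\begin{lemma}\label{lem:clone}
Suppose that every fact depends on finitely many facts and none on its own negation. Then a majority cloning of an independent set $D$ does not change the winner.
\end{lemma}
\begin{proof}
Let $P$ win the ultrafilter cloning of $D$ by a positional strategy $\rho$. We show that $P$ wins every majority cloning of $D$. This suffices, since the original game is the majority cloning with one clone per atom.

Let $y$ be a defined fact of the original frame. As $v$ ranges over the clones of $y$ in the ultrafilter cloning, $\rho(v)\down_v\cap\dep(y)$ takes finitely many values. Let $\sigma(y)$ be the value taken on a large set. It is an offer of $P$ at $y$. In the given majority cloning, let $P$ offer at a clone $v$ of $y$ all clones of the facts in $\sigma(y)\setminus\{y\}$, together with $v$ if $y\in\sigma(y)$.

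Suppose that the other player has a positional winning strategy there, and let $\br$ be a common simple branch. We copy $\br$ into the ultrafilter cloning. For each cloned atom $\{y^j,\n y^j\}$ that occurs on $\br$, we look for an index $i\in\mathbb N$ such that, for both $z\in\{y,\n y\}$:
\begin{itemize}
\item $\rho(z^i)\down_{z^i}\supseteq\sigma(z)$;
\item $z^i\in\rho(p)$ for every step $p\to z^j$ of $\br$ with $p\ne z^j$.
\end{itemize}
In the second condition the atom of $p$ is not in $D$, because $D$ is independent and no fact depends on its own negation. So $p$ is a fact of both clonings, and $z\in\sigma(p)$. Each condition thus holds for a large set of indices. A simple branch enters each fact from at most two facts, so there are finitely many conditions. Infinitely many $i$ satisfy them all. We can therefore choose distinct indices for the finitely many clones of each atom.

The result is a branch of $\rho$ with the same colors, equalities and clashes as $\br$. Indeed, the second condition covers the steps into cloned facts, and the first covers the steps from a cloned fact to itself or to a fact that was not cloned. All other steps are unchanged. By genericity $P$ wins $\br$, a contradiction. By consistency, $P$ wins the majority cloning.
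\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
The evaluation is reducible. Propositions~\ref{prop:language} and~\ref{prop:automaton} give an ordered automaton $\A$ that accepts the trace of a clash-free simple branch exactly when that branch is true. By Proposition~\ref{prop:positional}, it suffices to refute the following situation: in a game with tame root $x$, a player $P$ has a positional winning strategy, and the other player has a positional $\A$-winning strategy.

\emph{Step 1: thinning the frame.} Of these two strategies, let $\pi$ be Prover's and $\pi'$ Refuter's. Assume that their offers at $y$ lie in $\dep(y)$. Consider a defined atom $\{y,\n y\}$. By \eqref{eq:dual}, the sets $\pi(y)$ and $\n\pi'(\n y)$ are offers of Prover at $y$, and $\pi'(y)$ and $\n\pi(\n y)$ are offers of Refuter at $y$. Each of the first two meets each of the last two. Let $Z_y$ consist of one element from each of the four intersections. Replace the cases of $y$ by $\pi(y)\cap Z_y$ and $\n\pi'(\n y)\cap Z_y$, and obtain those of $\n y$ by complementation.

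All four sets remain offers of the same players, so $\pi$ and $\pi'$ remain strategies. No dependency is added. Restrict the strategies to the new dependencies, and delete the atoms that cannot be reached from $x$. The frame is now countable, every fact depends on at most four facts, and none depends on its own negation. Let $\sigma$ be the $\A$-winning strategy of the opponent of $P$ in this frame.

\emph{Step 2: cloning all inner atoms.} Call two distinct inner atoms adjacent if one depends on the other. Any $k$ atoms span at most $4k$ adjacencies, so one of them has at most eight neighbors among them. By greedy coloring and compactness, the inner atoms split into nine independent sets.

Enumerate the inner atoms as $a_1,a_2,\dots$ and choose odd numbers $m_k$ with
\[
\sum_k(2m_k+1)\,2^{-m_k/2}<1.
\]
Consider the majority cloning of all inner atoms, with $m_k$ clones of $a_k$. It has the same offers as the frame obtained by cloning the nine sets one after another. The hypotheses of Lemma~\ref{lem:clone} hold in every round. So $P$ has a positional winning strategy $\rho$ in this cloning.

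\emph{Step 3: a branch without clashes.} For each clone $v$ of a defined fact $y$, choose $z\in\sigma(y)\cap\rho(v)\down_v$. If $z=y$, let the successor of $v$ be $v$. If $z\neq y$ and $z$ does not belong to an inner atom, let it be $z$. In the remaining case we say that $v$ makes a \emph{request}, namely the majority $M(v)$ of clones of $z$ that lie in $\rho(v)$.

For every cloned atom, toss an independent fair coin to \emph{light} one of its two facts. If $v$ makes a request, let its successor be the lit element of $M(v)$ with the least index. Follow successors from $x$. The walk is \emph{stuck at $a_k$} if it meets a request for clones over $a_k$ none of which is lit.

Fix $k$ and all coins except those of the clones of $a_k$. Starting from $x$, or from one of the $2m_k$ facts cloned from $a_k$, follow successors up to the first request for clones over $a_k$, if there is one. This singles out at most $2m_k+1$ requests, and it does not involve the coins of $a_k$. The walk from $x$ can get stuck at $a_k$ only on one of these requests. Each of them has more than $m_k/2$ elements, from distinct atoms. So the walk gets stuck at $a_k$ with probability at most $(2m_k+1)2^{-m_k/2}$.

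For some outcome of the coins the walk is therefore never stuck. It is then a simple branch $\br$ of $\rho$, and its projection is a branch of $\sigma$ with the same trace. As $x$ is tame, $\n x$ does not occur on $\br$. All its facts from inner atoms are lit. So $\br$ is clash-free, and hence true exactly when its trace is accepted. This is impossible, because $\rho$ is winning for $P$ and $\sigma$ is $\A$-winning for the other player.
\end{proof}

\section{There are Five Tail Semantics}\label{sec:five}

In this section the sorts are $+$ and $-$. A \emph{tail evaluation} maps every finite branch to its last fact, and satisfies $\B(x_0\to x_1\to\cdots)=\B(x_1\to\cdots)$ on infinite branches. Let $T$ be a set of infinite sign sequences that is disjoint from $\n T$ and invariant under adding and removing prefixes. The tail evaluation $\B_T$ maps an infinite branch to $\Tr$ if its sign sequence is in $T$, to $\Fa$ if it is in $\n T$, and to $\Un$ otherwise. Put
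\begin{align*}
T_1&=\{\text{sequences that are eventually negative}\},\\
T_2&=\{\text{sequences with infinitely many factors ${-}{-}$ and finitely many factors ${+}{+}$}\}.
\end{align*}
Then $\B_\emptyset$ is the Kripke--Kleene evaluation, $\B_{T_1}$ is the well-founded evaluation, and $\B_{\n T_1}$ is its dual. The evaluation $\B_{T_2}$ decides strictly more than the well-founded one. For the program $p\gets r$, $r\gets\n q$, $q\gets\n p$, it makes $q$ true and $p$ and $r$ false, while the well-founded semantics leaves all three unknown.

\begin{theorem}\label{thm:five}
The five evaluations $\B_T$ with $T\in\{\emptyset,T_1,\n T_1,T_2,\n T_2\}$ are consistent. Let $\B$ be any consistent generic tail evaluation that respects negation. Then exactly one of the five has the same supported values as $\B$ in all complementary frames in which no rule has its head in its body.
\end{theorem}
\begin{proof}
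Each of the five sets is a parity condition on steps. For $T_1$, give ${-}{-}$ priority $0$ and the other steps priority $1$. For $T_2$, give ${+}{+}$ priority $3$, give ${-}{-}$ priority $2$, and give sign changes priority $1$. So the games are parity games, and consistency follows from Lemma~\ref{lem:game}. The five evaluations differ on frames that consist of an infinite chain of rules, which gives uniqueness.

Now consider $\B$ on an infinite branch whose atoms are pairwise distinct. Its image is a logical fact. Otherwise some tail avoids the atom of the image, and changing the interpretation of that atom contradicts genericity. So the image depends only on the signs. Let $T$ be the set of sign sequences mapped to $\Tr$. It is invariant under adding and removing prefixes, and disjoint from $\n T$.

By Proposition~\ref{prop:language} and Lemma~\ref{lem:tests}(2), Lemma~\ref{lem:priorities} applies to $T$ on the graph with vertices $+,-$ and all four edges. (This step is an instance of the main result of \cite{BL26}.) Let $p_+$ and $p_-$ be the priorities of ${+}{+}$ and ${-}{-}$, and let $s$ be the larger priority of the two sign changes. The sequences $({+}{-})^\omega$ and $({+}{+}{-}{-})^\omega$ are tails of their own negations, so they are not in $T$. Hence $s$ and $\max(p_+,p_-,s)$ are odd. Also, $p_+$ and $p_-$ are not both even. If both are odd, then $T=\emptyset$. If $p_-$ is even, then either $s>p_-$ and $T=T_1$, or $p_+>p_->s$ and $T=T_2$. If $p_+$ is even, we get $\n T_1$ or $\n T_2$.

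It follows that $\B$ and $\B_T$ agree on the truth of every clash-free simple branch without a step $y\to y$. For branches without repetition this is immediate. A branch with a repetition becomes a proper lasso when a fresh fact is put in front, and Proposition~\ref{prop:language} applies.

Finally, take a game in which no rule has its head in its body. Suppose that Prover wins it for one of $\B$ and $\B_T$, by a positional strategy $\pi$ that offers cases, and that Refuter wins it positionally for the other. A common simple branch has no step $y\to y$, so by the previous paragraph it contains some $y$ together with $\n y$. By \eqref{eq:dual}, $\pi$ and $z\mapsto\n\pi(\n z)$ are strategies of opposite players, so they have a common branch $\br$ from $y$. Both $\br$ and $\n\br$ are tails of branches of $\pi$ from the root. Hence both are true under the evaluation for which $\pi$ wins, a contradiction. So the two evaluations have the same winners, and by consistency the same supported values.
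\end{proof}

The sets $T_2$ and $\n T_2$ are not invariant under doubling signs in a sequence, which is the effect of introducing auxiliary atoms. Among the five semantics, the well-founded semantics is therefore the only one that has this invariance and makes positive loops false.

\section{Conclusion}\label{sec:conclusion}

For structural evaluations, the graph-like consistency problem has an exact answer. Consistency on all complementary frames coincides with graph-reducibility, and it forces the semantics to be that of a finite ordered parity automaton. A new evaluation can thus be validated by inspecting shortcuts and exhibiting an automaton, without reasoning about frames. Recognizing complementary facts adds nothing for tame facts.

Two cases remain open. We have not classified the behavior of generic evaluations on facts that are not tame, except for tail evaluations in the setting of Section~\ref{sec:five}. We also have not classified the evaluations that are consistent only on countable or only on finite frames. Proposition~\ref{prop:countable} shows that these classes are strictly larger: on countable frames, a consistent semantics can distinguish circular reasoning from an infinite regress.

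\begin{thebibliography}{99}

\bibitem{BL26}
R.~Berthon and S.~Le Roux (2026): \emph{Positional Determinacy with Colored Vertices: a 1-to-2-Player Lift}. In: CONCUR 2026, LIPIcs. arXiv:2607.07415.

\bibitem{BRV23}
P.~Bouyer, M.~Randour and P.~Vandenhove (2023): \emph{Characterizing Omega-Regularity through Finite-Memory Determinacy of Games on Infinite Graphs}. TheoretiCS 2. arXiv:2110.01276.

\bibitem{CO24}
A.~Casares and P.~Ohlmann (2024): \emph{Positional $\omega$-regular languages}. In: LICS 2024. Full version: arXiv:2401.15384.

\bibitem{CN06}
T.~Colcombet and D.~Niwi\'nski (2006): \emph{On the positional determinacy of edge-labeled games}. Theor. Comput. Sci. 352, pp.~190--196.

\bibitem{Den93}
M.~Denecker (1993): \emph{Knowledge representation and reasoning in incomplete logic programming}. Ph.D. thesis, K.U.~Leuven.

\bibitem{DBS15}
M.~Denecker, G.~Brewka and H.~Strass (2015): \emph{A Formal Theory of Justifications}. In: LPNMR 2015, LNCS 9345, pp.~250--264.

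\bibitem{EJ91}
E.~A.~Emerson and C.~S.~Jutla (1991): \emph{Tree automata, mu-calculus and determinacy}. In: FOCS 1991, pp.~368--377.

\bibitem{EHMR84}
P.~Erd\H{o}s, A.~Hajnal, A.~M\'at\'e and R.~Rado (1984): \emph{Combinatorial Set Theory: Partition Relations for Cardinals}. North-Holland.

\bibitem{GS53}
D.~Gale and F.~M.~Stewart (1953): \emph{Infinite games with perfect information}. In: Contributions to the Theory of Games II, Princeton University Press, pp.~245--266.

\bibitem{GZ05}
H.~Gimbert and W.~Zielonka (2005): \emph{Games Where You Can Play Optimally Without Any Memory}. In: CONCUR 2005, LNCS 3653, pp.~428--442.

\bibitem{GW06}
E.~Gr\"adel and I.~Walukiewicz (2006): \emph{Positional Determinacy of Games with Infinitely Many Priorities}. Log. Methods Comput. Sci. 2(4).

\bibitem{Kec95}
A.~S.~Kechris (1995): \emph{Classical Descriptive Set Theory}. Springer.

\bibitem{MB22}
S.~Marynissen and B.~Bogaerts (2022): \emph{Tree-Like Justification Systems are Consistent}. In: ICLP 2022, EPTCS. arXiv:2208.03089.

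\bibitem{MBD20}
S.~Marynissen, B.~Bogaerts and M.~Denecker (2020): \emph{Exploiting Game Theory for Analysing Justifications}. Theory Pract. Log. Program. 20(6), pp.~880--894.

\bibitem{MPBD18}
S.~Marynissen, N.~Passchyn, B.~Bogaerts and M.~Denecker (2018): \emph{Consistency in Justification Theory}. In: NMR 2018, pp.~41--52.

\bibitem{Zie98}
W.~Zielonka (1998): \emph{Infinite games on finitely coloured graphs with applications to automata on infinite trees}. Theor. Comput. Sci. 200, pp.~135--183.

\end{thebibliography}

\end{document}
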